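# The exact exponents of nonlinear push for strongly local q-norm cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Local $q$-norm cuts generalize seeded PageRank, and Liu and Gleich compute them with a nonlinear version of the Andersen–Chung–Lang push procedure. For locality parameter $\gamma$ and sparsity parameter $\kappa$, they bound the work per unit of seed volume by $O((\gamma\kappa)^{-1/(q-1)})$ when $q<2$ and by $O((\gamma\kappa)^{-(q-1)})$ when $q\ge2$. We determine the true worst-case exponents for every fixed $q>1$ and all small $\gamma,\kappa$.

For $q<2$, their bound is attained by a legal order of pushes. The best order costs $\Theta(\gamma^{-1/(q-1)}\kappa^{-\max\{1,(2-q)/(q-1)\}})$, with a transition at $q=3/2$. For $q>2$, the best order costs $\Theta(\gamma^{-2/q}\kappa^{-1})$, and no order exceeds this by more than a logarithmic factor. One simple order attains the optimal rate for every $q$. The matching lower bounds hold for every method that starts at zero and raises one coordinate at a time while keeping the residual nonnegative.

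Stopping early does not remove the cost of small $q$. For $q<2$, fixed $\kappa$, and seeds that fill a constant fraction of a cluster of conductance $\phi$, push can need $\Omega(\phi^{-1/(q-1)})$ work per unit volume before its support contains any set of conductance $O(\phi^{1/q})$. This is tight, and a suitably scaled $q$-Huber loss reaches the same quality with $O(\phi^{-2/q})$.

## 1 Introduction

Local graph clustering looks for a well-separated set of nodes near a few given seeds. Its standard tool is the push procedure for seeded PageRank [2], which repeatedly finds a node with a large residual and raises the solution there. The procedure is *strongly local*: its work is bounded independently of the size of the graph.

Liu and Gleich [1] replace the 2-norm behind PageRank with a $q$-norm and show that push remains strongly local. Exponents below 2 give sharper cluster boundaries and, under suitable assumptions, better conductance guarantees. Their work bound, however, deteriorates quickly as $q$ moves away from 2 in either direction. At $q=1.1$, the value in their opening example, it is of order $(\gamma\kappa)^{-10}$, and they report stopping that run after a million steps without convergence. We ask how much of this bound belongs to the analysis, how much to the order of the pushes, and how much to the procedure itself.

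Table 1 gives the answer.

| Exponent | Bound in [1] | Worst order | Best order |
|---|---|---|---|
| $1<q\le 3/2$ | $(\gamma\kappa)^{-\frac1{q-1}}$ | $(\gamma\kappa)^{-\frac1{q-1}}$ | $\gamma^{-\frac1{q-1}}\kappa^{-\frac{2-q}{q-1}}$ |
| $3/2\le q\le 2$ | $(\gamma\kappa)^{-\frac1{q-1}}$ | $(\gamma\kappa)^{-\frac1{q-1}}$ | $\gamma^{-\frac1{q-1}}\kappa^{-1}$ |
| $q>2$ | $(\gamma\kappa)^{-(q-1)}$ | $\gamma^{-2/q}\kappa^{-1}$ (†) | $\gamma^{-2/q}\kappa^{-1}$ |

*Table 1. Worst-case work per unit of seed volume, for fixed $q$ and small $\gamma,\kappa$. The last two columns are tight up to constants, except that the upper bound at (†) has an extra factor $\log^{1-2/q}(1/\kappa)$.*

When $q<2$, an edge whose ends have nearly equal values strongly resists moving either end alone. Adjacent nodes that must rise together therefore take turns with tiny steps. For $q\le3/2$, a triangle with one seed already realizes the worst case for the best order. When $q>2$, such an edge offers little resistance, and the dependence on $\gamma$ is *better* than for PageRank. To prove this we show that no order can arrange for much of the movement to happen along steep edges.

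Related slowdowns are known. Coordinate descent can stall completely when $q=1$ [5], and Amir, Nazarov, and Peres [4] found sharp rates, in terms of graph size, for consensus dynamics driven by the same edge energy. To our knowledge, neither the lower bounds nor the improved upper bounds in Table 1 were known for any $q\neq2$.

Section 2 states the problem and the procedure. Section 3 proves the upper bounds and also confirms a conjecture from [1] about losses that are flat near zero. Section 4 constructs the hard graphs. Section 5 measures the work needed to find a good cluster, regardless of the stopping rule. Section 6 discusses related work and limitations.

## 2 Local q-norm cuts and the push procedure

Let $G=(V,E,w)$ be connected and undirected, with edge weights at least 1 and weighted degrees $d_i$. We write $\operatorname{vol}(A)=\sum_{i\in A}d_i$ and $\phi(A)=\operatorname{cut}(A)/\min\{\operatorname{vol}(A),\operatorname{vol}(\bar A)\}$. Let $S$ be a nonempty seed set with indicator vector $e$. For $q>1$, put
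$$\ell(t)=\tfrac1q|t|^q,\qquad \psi(t)=\ell'(t)=|t|^{q-1}\operatorname{sgn}(t),\qquad \nu=\frac1{q-1}.$$
After eliminating the source and sink, the local cut problem of [1] is to minimize $\mathcal E(x)+\kappa\gamma\, d^Tx$ over $x\ge0$, where
$$\mathcal E(x)=\sum_{ij\in E}w_{ij}\,\ell(x_i-x_j)+\gamma\sum_i d_i\,\ell(x_i-e_i).\tag{1}$$
The *residual* is $g=-\gamma^{-1}\nabla\mathcal E$, that is,
$$g_i(x)=\frac1\gamma\sum_j w_{ij}\,\psi(x_j-x_i)+d_i\,\psi(e_i-x_i).\tag{2}$$

> **Algorithm** `nonlin-cut` [1], with $0<\rho<1$.
> Start at $x=0$. While some node has $g_i>\kappa d_i$, choose one and *push* it: raise $x_i$ until $g_i=\rho\kappa d_i$.

An *order* is any way of making these choices. A push at $i$ costs $d_i$, and the *work* is the total cost. As in the analysis of [1], we treat the one-dimensional search as exact and do not charge for it.

Unless stated otherwise, $0<\gamma\le1$ and $0<\kappa\le1/2$, and implied constants depend only on $q$ and $\rho$. "Small" means below a positive constant depending only on $q$.

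Our lower bounds for the best order apply to a wider class of methods.

**Definition 1.** A *monotone run* starts at $x=0$. Each step raises one coordinate $x_i$, at cost $d_i$, by any amount that leaves $g_i\ge0$. The run is *complete* if it ends with $g\le\kappa d$.

Raising $x_i$ lowers $g_i$ and can only raise the other residuals. Hence $g\ge0$ at every moment of a monotone run, including the middle of a step. The definition allows partial pushes, varying $\rho$, parallel pushes computed from a common iterate, and full knowledge of the graph.

Summing (2) over a set $A$ gives
$$\gamma\sum_{i\in A}\bigl(g_i+d_i\psi(x_i-e_i)\bigr)=\sum_{i\in A,\ j\notin A}w_{ij}\,\psi(x_j-x_i).\tag{3}$$
We call the right side the *flow into* $A$. Since $\psi'$ is even and monotone in $|t|$, for $\Delta\ge0$ we have
$$\psi(t+\Delta)-\psi(t)\le2\psi(\Delta/2)\ \text{ if } q\le2,\qquad \psi(t+\Delta)-\psi(t)\ge2\psi(\Delta/2)\ \text{ if } q\ge2.\tag{4}$$
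For $q\le2$, we also use that $\psi$ is subadditive on $[0,\infty)$ and that $\psi'\ge q-1$ on $(0,1]$.

**Lemma 2.** At every moment of a monotone run, the following hold.

(a) $0\le x\le1$, and $\sum_i g_i=\sum_i d_i\psi(e_i-x_i)$ is nonincreasing and at most $\operatorname{vol}(S)$. Also, $\sum_i d_i\psi(x_i)\le2\operatorname{vol}(S)$.

(b) For every $t\ge0$, $\ \sum_{x_i>t\ge x_j}w_{ij}\psi(x_i-x_j)\le\gamma\operatorname{vol}(S)$.

(c) A seed whose neighbors all have values at most $H$ has value at most $H+\gamma^\nu$.

In addition, after each push of `nonlin-cut`:

(d) Every node in the support of $x$ has $g_i\ge\rho\kappa d_i$, so the support has volume at most $\operatorname{vol}(S)/(\rho\kappa)$.

*Proof.* A largest entry above 1 would have negative residual. Equation (3) with $A=V$ gives the formula in (a). Since $g\ge0$, the non-seeds contribute at most $\operatorname{vol}(S)$ to $\sum_i d_i\psi(x_i)$, and so do the seeds. Part (b) is (3) with $A=\{i:x_i>t\}$. For (c), $g_i\ge0$ gives $\psi(x_i-H)\le\gamma$. For (d), a residual does not decrease between pushes at its node. ∎

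## 3 Faster strongly local algorithms

We use the following order, which handles large residuals first.

> **Scaling order.** Let $J\ge0$ satisfy $1/2\le2^J\kappa<1$. For $\varepsilon=2^J\kappa,\dots,2\kappa,\kappa$, run *phase* $\varepsilon$: push nodes with $g_i>\varepsilon d_i$, in any order, until none remains.

The pushes themselves are unchanged. Phase $\varepsilon$ starts with $g\le2\varepsilon d$, and each of its pushes lowers $g_i$ by at least $(1-\rho)\varepsilon d_i$. Starting a phase takes one scan of the nodes touched so far. The phase bounds below grow geometrically, so these scans do not affect the total.

**Theorem 3.**

(i) For every $q>1$, the scaling order has work
$$O\bigl(\operatorname{vol}(S)\,\gamma^{-\max\{\nu,\,2/q\}}\,\kappa^{-\max\{1,\,\nu-1\}}\bigr).$$

(ii) For $q\ge2$, every order has work
$$O\bigl(\operatorname{vol}(S)\,\gamma^{-2/q}\kappa^{-1}\log^{1-2/q}(1/\kappa)\bigr).$$

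We first show that a small residual leaves each entry little room to grow.

**Lemma 4.** Let $\varepsilon>0$, and let $x,x'\in[0,1]^V$ satisfy $g(x)\le\varepsilon d$ and $g(x')\ge0$. Then, for every node $j$,
$$\psi(x_j')\le\psi(x_j)+2^\nu\varepsilon\quad\text{if }q<2,\qquad\qquad x_j'\le x_j+2\varepsilon^\nu\quad\text{if }q\ge2.$$

*Proof.* Suppose $q\ge2$. Let $i$ maximize $\Delta=x_i'-x_i$, and assume $\Delta>0$. Then $x_j'-x_i'\le x_j-x_i$ for all $j$. By (2) and (4), $\varepsilon d_i\ge g_i(x)-g_i(x')\ge2d_i\psi(\Delta/2)$, which proves the claim.

Now suppose $q<2$. Put $z_j=x_j+\varepsilon^\nu$, and let $i$ attain
$$\mu=\max_j\bigl(\psi(x_j')-\psi(z_j)\bigr).$$
Since $\psi(z_j)\le\psi(x_j)+\varepsilon$, it suffices to prove $\mu\le(2^\nu-1)\varepsilon$. Assume $\mu>0$, so that $\lambda=x_i'/z_i>1$.

The function $F(t)=(t^{q-1}+\mu)^\nu$ has the decreasing derivative $(F(t)/t)^{2-q}$, so it is concave. We have $x_j'\le F(z_j)$ for all $j$, with equality at $i$. Therefore
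$$x_j'-x_i'\le F'(z_i)(z_j-z_i)=\lambda^{2-q}(x_j-x_i).$$
Substitute this in $g_i(x')\ge0$ and divide by $\psi(\lambda^{2-q})$. Using $g_i(x)\le\varepsilon d_i$ and $z_i\ge x_i$, we get
$$\psi(e_i-z_i)-\psi\bigl(\lambda^{q-2}(e_i-x_i')\bigr)\le\varepsilon.\tag{5}$$

**Case 1:** $i\notin S$. Then (5) says $\lambda^{(q-1)^2}\le1+\tau$, where $\tau=\varepsilon/\psi(z_i)\le1$. By convexity,
$$\mu=\psi(z_i)(\lambda^{q-1}-1)\le\psi(z_i)\bigl((1+\tau)^\nu-1\bigr)\le(2^\nu-1)\varepsilon.$$

**Case 2:** $i\in S$. Both arguments in (5) lie in $[0,1]$, and the first is larger. Hence
$$\begin{aligned}
\nu\varepsilon&\ge(1-z_i)-\lambda^{q-2}(1-x_i')\\
&=x_i'(1-\lambda^{-1})+(1-x_i')(1-\lambda^{q-2})\\
&\ge(1-\lambda^{-1})\bigl((q-1)x_i'+2-q\bigr)\\
&\ge(1-\lambda^{1-q})\,\psi(x_i')=\mu.
\end{aligned}$$
The last two inequalities use $t^a\le at+1-a$ for $0<a<1$, and $\lambda^{1-q}\ge\lambda^{-1}$. Finally, $\nu\le2^\nu-1$. ∎

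In particular, $x'$ may be the minimizer for $\kappa=0$. Lemma 4 then extends the familiar entrywise error bound for approximate PageRank to every $q>1$.

### 3.1 Running time analysis when 1 < q < 2

By (4), raising $x_i$ by $\Delta$ lowers $g_i$ by at most $4d_i\psi(\Delta)/\gamma$. A push in phase $\varepsilon$ therefore has
$$\Delta\ge\bigl((1-\rho)\gamma\varepsilon/4\bigr)^\nu.\tag{6}$$
This is the step estimate of [1]. With $\varepsilon=\kappa$ it holds in any order. Together with $\sum_i d_ix_i\le2\operatorname{vol}(S)$, it gives their bound $O(\operatorname{vol}(S)(\gamma\kappa)^{-\nu})$.

*Proof of Theorem 3 for $q<2$.* Let $x$ and $x'$ be the vectors at the start and end of phase $\varepsilon$, and put $y_i=\psi(x_i')\le1$. Lemma 4 and the mean value theorem give
$$x_i'-x_i\le\nu\,y_i^{\nu-1}\min\{y_i,\,2^{\nu+1}\varepsilon\}=O\bigl(y_i\,\varepsilon^{\min\{1,\nu-1\}}\bigr).$$
For $\nu\ge2$ this uses $y_i^{\nu-1}\le y_i$. For $\nu<2$ it uses $\min\{y,t\}\le y^{2-\nu}t^{\nu-1}$.

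By Lemma 2(a), $\sum_i d_i(x_i'-x_i)=O(\operatorname{vol}(S)\,\varepsilon^{\min\{1,\nu-1\}})$. Dividing by (6) bounds the work of the phase by $O(\operatorname{vol}(S)\,\gamma^{-\nu}\varepsilon^{-\max\{1,\nu-1\}})$. The sum over phases is geometric. ∎

### 3.2 Running time analysis when q ≥ 2

Here we bound the *moved mass*: the sum, over all steps, of the decrease in the residual of the raised node. An edge contributes at a rate proportional to $|x_i-x_j|^{q-2}$, so we need to control edge differences at the moments when their ends rise. We do this with a weighted energy estimate of Caccioppoli type, taken over the whole run.

**Lemma 5.** Let $q\ge2$ and $0<b\le B$. Consider part of a monotone run that raises only nodes in a set $U$, each by at most $B$ in total. With $\Lambda=1+\log(B/b)$, its moved mass is at most
$$\operatorname{vol}(S)+O\Bigl(\gamma^{-2/q}\bigl(\Lambda\operatorname{vol}(S)\bigr)^{1-2/q}\bigl(\operatorname{vol}(S)+b^{q-1}\operatorname{vol}(U)\bigr)^{2/q}\Bigr).$$

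*Proof.* Let this part of the run go from $x^0$ to $x^1$. Define
$$u=x-x^0,\qquad X_i=x_i^1+b,\qquad X_{ij}=\max\{X_i,X_j\}.$$
For an ordered edge $(i,j)$, write $D$, $D^0$, $D^1$ for $x_i-x_j$, $x_i^0-x_j^0$, $x_i^1-x_j^1$. Integrals in $dx_i$ are taken along the run. We first prove
$$I:=\sum_i\int\sum_j w_{ij}\frac{|D|^q}{X_{ij}^2}\,dx_i=O\bigl(\gamma\Lambda\operatorname{vol}(S)\bigr).\tag{7}$$

Consider the potential
$$\Phi=\sum_{ij\in E}w_{ij}\,|D|^q\,\frac{u_i+u_j}{X_{ij}^2},$$
which starts at zero and stays nonnegative. Since $u_i+u_j=2u_i-D+D^0$,
$$\frac{\partial\Phi}{\partial x_i}=\sum_j\frac{w_{ij}}{X_{ij}^2}\Bigl(-(q-1)|D|^q+q\psi(D)D^0\Bigr)+2q\,u_i\sum_j\frac{w_{ij}\psi(D)}{X_{ij}^2}.$$
The condition $g_i\ge0$ gives $\sum_jw_{ij}\psi(D)\le\gamma d_ie_i$. Comparing $X_{ij}^{-2}$ with $X_i^{-2}$ and using $0\le u_i\le X_i$, we bound the last term by
$$\frac{2q\gamma d_ie_i}{X_i}+4q\sum_jw_{ij}|D|^{q-1}\Bigl(\frac1{X_i}-\frac1{X_{ij}}\Bigr).$$

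We absorb the two mixed terms with the inequalities
$$q|D|^{q-1}|D^0|\le\tfrac q8|D|^q+q\,8^{q-1}|D^0|^q,$$
$$4q|D|^{q-1}\Bigl(\frac1{X_i}-\frac1{X_{ij}}\Bigr)\le\frac q8\,\frac{|D|^q}{X_{ij}^2}+4q\,64^{q-1}|D^1|^{q-1}\Bigl(\frac1{X_i}-\frac1{X_{ij}}\Bigr).$$
For the first, split according to whether $|D|>8|D^0|$. The second is immediate if $|D|\le64|D^1|$. Otherwise $|D^1|<X_{ij}/64$, so $X_i\ge X_{ij}/2$ and $1/X_i-1/X_{ij}\le2|D^1|/X_{ij}^2$, which proves it.

Since $q-1-q/4\ge1/2$, we obtain
$$\frac{\partial\Phi}{\partial x_i}\le-\frac12\sum_jw_{ij}\frac{|D|^q}{X_{ij}^2}+O(R_i),$$
where
$$R_i=\frac{\gamma d_ie_i}{X_i}+\sum_jw_{ij}\frac{|D^0|^q}{X_{ij}^2}+\sum_jw_{ij}|D^1|^{q-1}\Bigl(\frac1{X_i}-\frac1{X_{ij}}\Bigr)$$
does not change with time. Integrating gives $I=O(\sum_ih_iR_i)$, where $h_i=x_i^1-x_i^0\le\min\{X_i,B\}$.

The first term of $R_i$ contributes at most $\gamma\operatorname{vol}(S)$. For the other two, let $\omega(t)=\min\{t,B\}/t^2$. This function is decreasing and has $\int_b^\infty\omega=\Lambda$. Moreover,
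$$\frac{h_i|D^0|}{X_{ij}^2}\le\Bigl|\int_{x_j^0+b}^{x_i^0+b}\omega\Bigr|,\qquad h_i\Bigl(\frac1{X_i}-\frac1{X_{ij}}\Bigr)\le\Bigl|\int_{x_j^1+b}^{x_i^1+b}\omega\Bigr|.$$
Integrating Lemma 2(b) against $\omega(t+b)$ shows, for both $x=x^0$ and $x=x^1$, that
$$\sum_{ij\in E}w_{ij}|x_i-x_j|^{q-1}\Bigl|\int_{x_j+b}^{x_i+b}\omega\Bigr|\le\gamma\Lambda\operatorname{vol}(S).$$
This proves (7).

The terms $d_i\psi(e_i-x_i)$ of (2) contribute at most $\operatorname{vol}(S)$ to the moved mass, by Lemma 2(a). By Hölder's inequality, the edge terms contribute
$$\frac{q-1}\gamma\sum_i\int\sum_jw_{ij}|D|^{q-2}\,dx_i\le\frac{q-1}{\gamma}\,I^{1-2/q}\Bigl(\sum_{i\in U}h_i\sum_jw_{ij}X_{ij}^{q-2}\Bigr)^{2/q}.$$
We have $h_iX_{ij}^{q-2}\le X_{ij}^{q-1}=O(\psi(x_i^1)+\psi(x_j^1)+b^{q-1})$. By Lemma 2(a), the last sum is therefore $O(\operatorname{vol}(S)+b^{q-1}\operatorname{vol}(U))$. ∎

*Proof of Theorem 3 for $q\ge2$.* We always have $\operatorname{vol}(U)\le\operatorname{vol}(S)/(\rho\kappa)$. For (ii), apply Lemma 5 to any initial part of the run with $B=1$ and $b=\kappa^\nu$. Each unit of work moves mass at least $(1-\rho)\kappa$, and the bound follows. This also proves (i) for $q=2$.

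For $q>2$, Lemma 4 lets us take $B=b=2(2\varepsilon)^\nu$ in phase $\varepsilon$. The work of that phase is then
$$O\bigl(\operatorname{vol}(S)\,\gamma^{-2/q}\,\varepsilon^{-1}(\varepsilon/\kappa)^{2/q}\bigr).$$
The sum over phases is geometric and is dominated by $\varepsilon=\kappa$. ∎

### 3.3 Losses that are flat near zero

Liu and Gleich conjecture that push stays strongly local for their Lipschitz class of losses when $\ell'$ is not strictly increasing. The support bound settles this.

Suppose $\ell'$ is odd, nondecreasing, and $c$-Lipschitz. A push ends with $g_i>0$, so entries stay below 1. Each push raises its entry by at least $(1-\rho)\gamma\kappa/(c(1+\gamma))$. As in Lemma 2(d), the support has volume at most $\ell'(1)\operatorname{vol}(S)/(\rho\kappa)$. The work is therefore at most
$$\frac{c(1+\gamma)\,\ell'(1)\operatorname{vol}(S)}{\rho(1-\rho)\,\gamma\kappa^2}.$$

## 4 Main theoretical results: lower bounds

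All graphs in this section are simple and unweighted.

### 4.1 An observation about cliques

Let $C$ be a clique of $n\ge2$ non-seeds that have the same neighbors outside $C$, and let $H=\max_{i\in C}x_i$. Divide a run into consecutive *batches*, each containing $\lfloor n/2\rfloor$ steps in $C$, except that the last may contain fewer.

**Lemma 6.** At every moment of a monotone run,
$$\sum_{j\in C}\psi(H-x_j)\le\frac\gamma n\sum_{i\in C}g_i.\tag{8}$$
Consequently, a batch that ends with $\sum_{i\in C}g_i\le n\theta$ raises $H$ by at most $(2\gamma\theta/n)^\nu$.

*Proof.* For $i\in C$ we have $g_i=\gamma^{-1}\sum_{j\in C}\psi(x_j-x_i)+f(x_i)$, where the decreasing function $f$ is the same for all $i$. The clique terms cancel in the sum, so $\sum_{i\in C}g_i\ge nf(H)$. At a highest node, $g_i\ge0$ gives $f(H)\ge\gamma^{-1}\sum_{j\in C}\psi(H-x_j)$. This proves (8).

At the end of a batch, at least $n/2$ nodes of $C$ are still at or below the old value of $H$. Applying (8) at that moment gives the second claim. ∎

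### 4.2 Hard graphs and the main theorem

Our first family is hard for every order when $q<2$.

**Lemma 7.** Let $q<2$, let $\gamma$ be small, and let $2\le n\le1/(12\nu\kappa)$. On the complete graph with $n+1$ nodes and one seed, every complete monotone run has work
$$\Omega\bigl(\operatorname{vol}(S)\,\gamma^{-\nu}\kappa^{1-\nu}\,n^{2-\nu}\bigr).$$

*Proof.* Let $s$ be the seed and $C$ the other nodes. Put
$$\theta=\frac1n\sum_ig_i=\psi(1-x_s)-\sum_{j\in C}\psi(x_j),\qquad P=\frac{n^\nu}{1+(\gamma n)^\nu+n^\nu}\in[\tfrac13,1].$$
Define $u$ by $n^\nu H=P(1-u)$, so that $u=1$ initially. We claim that throughout the run
$$0\le\frac u{3\nu}\le\theta\le12u.\tag{9}$$

At a highest node of $C$, the nonnegative residual gives $\psi(x_s-H)\ge\gamma n\psi(H)$. Hence $x_s\ge(1+(\gamma n)^\nu)H=(1-P)(1-u)$. Subadditivity and (8) give $\sum_{j\in C}\psi(x_j)\ge n\psi(H)-\gamma\theta$. Taking $\gamma\le1/2$, we get
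$$0\le\theta/2\le\psi\bigl(P(1-u)+u\bigr)-\psi\bigl(P(1-u)\bigr).$$
This forces $u\ge0$. If $u\le1/2$, both arguments are at least $1/6$, where $\psi'\le6$, so $\theta\le12u$. If $u>1/2$, the same bound follows from $\theta\le1$.

At the seed, the nonnegative residual gives $x_s-H\le\gamma^\nu(1-x_s)$. Thus
$$1-x_s\ge\frac{1-H}{1+\gamma^\nu}\ge\frac{1-Pn^{-\nu}}{1+\gamma^\nu}=P.$$
It follows that $\theta\ge\psi(P)-\psi(P(1-u))\ge u/(3\nu)$, which proves (9).

A complete run ends with $\theta\le2n\kappa$, and so with $u\le u_0:=6\nu n\kappa\le1/2$. Consider the batches that end with $u\le2u_0$. Together they lower $u$ by at least $u_0$. By Lemma 6 and (9), each lowers it by at most $3(48\gamma u_0)^\nu$.

There are therefore $\Omega(\gamma^{-\nu}(n\kappa)^{1-\nu})$ batches, and at least two when $\gamma$ is small. All but the last cost at least $n\lfloor n/2\rfloor=\Omega(n\operatorname{vol}(S))$. ∎

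The factor $n^{2-\nu}$ explains the transition at $q=3/2$. Below that value the hardest graph in the family is the triangle. Above it, the hardest is the largest clique allowed.

Next we show that the bound of [1] is attained. The order feeds residual to a clique in small portions, so the clique makes its entire ascent with tiny steps.

**Lemma 8.** Let $q<2$ and let $\gamma,\kappa$ be small. There are a graph, a seed set, and an order for which `nonlin-cut` has work $\Omega(\operatorname{vol}(S)(\gamma\kappa)^{-\nu})$.

*Proof.* Let $n=2\lceil1/\kappa\rceil$. Take a clique $C$ of $n$ non-seeds, and $n$ pairwise nonadjacent seeds, each joined to all of $C$. Then $\operatorname{vol}(S)=n^2$.

Visit the seeds cyclically. At each visit, push the seed if it is eligible, and then push eligible nodes of $C$ until none remains.

*The clique rises by at most $4\gamma^\nu$ in any $n$ visits.* Suppose $n/2$ consecutive visits take $H$ from $H_0$ to $H_1>H_0+2\gamma^\nu$. By Lemma 2(c), every seed is at most $H_1+\gamma^\nu$, and the unvisited half are at most $H_0+\gamma^\nu<H_1-\gamma^\nu$. A highest node of $C$ then has negative residual, which is impossible.

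*Every seed has residual at most $11n$ when visited.* Its residual was at most $n$ just after it was last pushed or skipped, or at the start of the run. Let $x^0$ and $H_0$ be the values at that time. Since then, each $x_j$ with $j\in C$ has risen by at most $4\gamma^\nu+(H_0-x_j^0)$. By (4), (8), and $\sum_ig_i\le n^2$, the seed's residual has grown by at most
$$\frac2\gamma\sum_{j\in C}\bigl(4\gamma+\psi(H_0-x_j^0)\bigr)\le10n.$$

*The clique always has little residual.* Before each visit, $\sum_{i\in C}g_i\le2\kappa n^2$. Since the total residual never increases, pushing the seed adds at most $11n\le6\kappa n^2$ to this sum. Pushes in $C$ do not increase it. So it never exceeds $8\kappa n^2$, and by Lemma 6 each batch raises $H$ by at most $(16\gamma\kappa)^\nu$.

At termination, Lemma 2(a) and (c) give
$$3\kappa n^2\ge\sum_ig_i\ge n^2\psi(1-H-\gamma^\nu)-2n^2\psi(H).$$
For $\gamma\le1/8$ and $\kappa<1/6$, this forces $H>8^{-\nu}$. Hence there are at least $(128\gamma\kappa)^{-\nu}$ batches, and all but the last cost at least $\operatorname{vol}(S)/2$. ∎

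The last family supplies the lower bound for $q\ge2$. Its cubic cost per path is related to the bounds for moving mass along a line in [6, 7].

**Lemma 9.** Let $q>1$ and let $\gamma,\kappa$ be small. There are a tree and a seed set on which every complete monotone run has work $\Omega(\operatorname{vol}(S)\,\gamma^{-2/q}\kappa^{-1})$.

*Proof.* Put $L=\lfloor\gamma^{-1/q}/8\rfloor$, $n=\lceil1/\kappa\rceil$, and $k=\lceil32\kappa nL\rceil$. To a center $o$, attach $n$ paths with $2L$ nodes each, and $k$ further leaves. These $k$ leaves are the seeds. For $\kappa\le1/16$ we have $\kappa\operatorname{vol}(V)\le k/4$. Let $H$ be the final value of $x_o$.

On one path, write the values as $x_0=x_o,x_1,\dots,x_{2L}$, and put $s_j=x_{j-1}-x_j$. By (3),
$$\psi(s_j)=\gamma\sum_{i\ge j}\bigl(g_i+d_i\psi(x_i)\bigr).\tag{10}$$
So at all times $s_1\ge s_2\ge\dots\ge0$. In particular, all path values are at most $H$, and $s_j\le H/j$.

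We have $\psi(H)\ge\kappa$. Otherwise, for small $\gamma,\kappa$, the final total residual would exceed
$$k\,\psi(1-\kappa^\nu-\gamma^\nu)-\kappa\operatorname{vol}(V)\ge k/4\ge\kappa\operatorname{vol}(V).$$
At the end of the run, (10) now gives $\psi(s_j)\le8\gamma L\psi(H)$. The drop along a path is at most $2(8\gamma L^q)^\nu H\le H/4$. Every path value therefore ends above $H/2$.

For one path, consider $Q=\sum_{j>L}s_j^2$, which starts at zero. Steps at node $L$ increase $Q$ by at most $2H^2/L$ in total. A step of size $\Delta$ at a node $j>L$ decreases $Q$ by at least $\Delta^2$, because the slopes are still nonnegative and nonincreasing afterward. No other step changes $Q$. Thus the steps beyond node $L$ satisfy
$$\sum\Delta^2\le2H^2/L,\qquad\sum\Delta\ge LH/2.$$
By Cauchy–Schwarz, there are at least $L^3/8$ of them. The total work is at least $nL^3/8=\Omega(kL^2/\kappa)$. ∎

We now combine these lemmas. Let $W_{\rm best}$ be the supremum, over graphs and seed sets, of the least work of any order divided by $\operatorname{vol}(S)$. Define $W_{\rm worst}$ in the same way with the greatest work.

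**Theorem 10.** Fix $q>1$ and $0<\rho<1$. For all small $\gamma$ and $\kappa$,
$$W_{\rm best}=\Theta\Bigl(\gamma^{-\max\{\frac1{q-1},\,\frac2q\}}\ \kappa^{-\max\{1,\,\frac{2-q}{q-1}\}}\Bigr).$$
The scaling order attains this rate, and the lower bound holds for all complete monotone runs. For $q\le2$,
$$W_{\rm worst}=\Theta\bigl((\gamma\kappa)^{-1/(q-1)}\bigr).$$
For $q>2$, $W_{\rm worst}$ lies between $W_{\rm best}$ and $O(W_{\rm best}\log^{1-2/q}(1/\kappa))$.

*Proof.* The upper bounds are Theorem 3 and the consequence of (6). For $q<2$, use Lemma 7 with $n=2$ and with $n=\lfloor1/(12\nu\kappa)\rfloor$, and use Lemma 8. For $q\ge2$, use Lemma 9. ∎

## 5 The cost of cut quality

A user may stop as soon as a sweep over $x$ finds a good cluster. We now show that the exponent $1/(q-1)$ persists under this weaker goal. Throughout this section $1<q<2$, and constants may depend on every parameter declared fixed.

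We begin with the guarantee whose cost we want to measure. Conductance bounds of order $\phi^{1/q}$ are due to [1, 3]. The version below applies to the actual output of push, and also to the $q$-Huber loss of [1]. That loss has $\ell(0)=0$, with $\ell'(t)=\delta^{q-2}t$ for $|t|\le\delta$ and $\ell'(t)=\psi(t)$ otherwise.

**Lemma 11.** Fix $q$, $\rho$, and $0<\alpha\le1$. Suppose that $S\subseteq T$ and
$$\operatorname{vol}(S)\ge\alpha\operatorname{vol}(T),\qquad\operatorname{vol}(T)\le\tfrac{\rho\alpha}8\operatorname{vol}(V),\qquad\phi:=\phi(T)\le\tfrac\alpha8.$$
Set $\kappa=\alpha/4$, $\gamma=4\phi/\alpha$, and $\delta=\gamma^{1/q}$. With either loss and any order, the output of `nonlin-cut` has a sweep set of conductance $O(\phi^{1/q})$. The work is $O(\operatorname{vol}(T)\,\phi^{-1/(q-1)})$ for the $q$-norm loss and $O(\operatorname{vol}(T)\,\phi^{-2/q})$ for the $q$-Huber loss.

*Proof.* Both losses satisfy $t\le\ell'(t)\le t^{q-1}$ on $[0,1]$. Equation (3) and Lemma 2(a), (d) hold with $\ell'$ in place of $\psi$. At termination, (3) with $A=T$ and the inequality $\ell'(1-t)\ge1-t^{q-1}$ give
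$$\sum_{i\in T}d_ix_i^{q-1}\ge\operatorname{vol}(S)-\kappa\operatorname{vol}(T)-\frac{\operatorname{cut}(T)}\gamma\ge\frac\alpha2\operatorname{vol}(T).$$
By Jensen's inequality, $\sum_id_ix_i\ge(\alpha/2)^\nu\operatorname{vol}(T)$.

The energy decreases along the run, so $\sum_{ij\in E}w_{ij}\ell(x_i-x_j)\le\mathcal E(0)\le\gamma\operatorname{vol}(S)$. Both losses have $\ell(t)\ge\delta^{q-1}|t|/2$ for $|t|\ge\delta$. Hence
$$\sum_{ij\in E}w_{ij}|x_i-x_j|\le\delta\operatorname{vol}(\operatorname{supp}x)+2\delta^{1-q}\gamma\operatorname{vol}(S)=O(\delta\operatorname{vol}(T)).$$
Integrating over thresholds gives a nonempty set $\{i:x_i>t\}$, with $t\ge0$, whose cut-to-volume ratio is $O(\delta)$. This ratio is its conductance, since the support has at most half the total volume.

Finally, $\sum_id_ix_i\le2\operatorname{vol}(S)$. For the $q$-norm, each step has size $\Omega(\gamma^\nu)$ by (6). For the $q$-Huber loss, $\ell'$ is $\delta^{q-2}$-Lipschitz, so each step has size $\Omega(\gamma\delta^{2-q})=\Omega(\gamma^{2/q})$. ∎

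**Theorem 12.** Fix $1<q<2$, $\rho$, $\kappa$, and $K\ge1$. There are unweighted graphs with $S\subset T$, $\operatorname{vol}(S)\ge\operatorname{vol}(T)/11$, and $\phi=\phi(T)\to0$ for which the following holds. For every $\gamma>0$ and every order, `nonlin-cut` with the $q$-norm loss must do
$$\Omega\bigl(\operatorname{vol}(T)\,\phi^{-1/(q-1)}\bigr)$$
work before its support can contain a nonempty set of conductance at most $K\phi^{1/q}$. The ratio $\operatorname{vol}(V)/\operatorname{vol}(T)$ can be made arbitrarily large.

*Proof.* Let $L$ be large and put $n=\lceil(22K)^qL^{q-1}\rceil$. A *leg* is a path $v_1,\dots,v_L$ in which each $v_j$ forms a triangle with a private *pair* of nodes. The set $T$ consists of a center $o$, $n$ legs joined to $o$ at $v_1$, and $nL$ seed leaves joined to $o$.

Join $o$ by one edge to a clique whose degrees exceed both $\operatorname{vol}(S)/(\rho\kappa)$ and $\operatorname{vol}(T)$. By Lemma 2(d), the support stays inside $T$. We have $\operatorname{vol}(T)=10nL+1$ and $\phi=1/\operatorname{vol}(T)=\Theta(L^{-q})$. Also, $K\phi^{1/q}\le1/(22L)$.

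A nonempty subset of $T$ that omits $o$ has conductance at least $1/(8L)$. So a subset of conductance at most $1/(22L)$ contains $o$ and cuts at most $n/2$ edges. It therefore contains at least $n/2$ whole legs.

Put $\eta=(\gamma L)^\nu$. Stop the run at the first of the following two moments. If neither occurs, there is nothing to prove.

1. The value $x_o$ reaches $3\cdot4^\nu L\eta$, possibly in the middle of a push.
2. A push ends with at least $n/2$ whole legs in the support.

For each pair, let $m$ be the smaller of its two values. We claim that at the stopping moment
$$\sum_{\text{pairs}}m=\Omega(nL^2\eta).\tag{11}$$

By (3), the flow into a leg is $\gamma\sum_{i\in\text{leg}}(g_i+d_i\psi(x_i))$. By Lemma 2(a), these flows total at most $\gamma nL$. So at least $3n/4$ legs are *light*, meaning that their flow is at most $4\gamma L$. In a light leg, apply (3) to each tail of the leg and to the lower node of each pair. This shows that each path edge, including $ov_1$, drops by between $0$ and $4^\nu\eta$. It also shows that the pair at $v_j$ has $m\ge x_{v_j}-4^\nu\eta$.

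At moment 1, every pair in a light leg therefore has $m\ge4^\nu L\eta$.

At moment 2, at least $n/4$ light legs lie in the support. In each of them, Lemma 2(d) and (3) give flow at least $\rho\kappa\gamma L$ across $v_jv_{j+1}$ for $j\le3L/4$. Thus $x_{v_j}\ge(L/2)(\rho\kappa)^\nu\eta$ for $j\le L/4$. For large $L$, the corresponding pairs have $m=\Omega(L\eta)$. This proves (11) in both cases.

Next we bound the energy spent. By Lemma 2(c), every seed has value $O(L\eta)$. Only the seed terms of (1) can be smaller than they were at $x=0$, so
$$\mathcal E(0)-\mathcal E(x)\le\gamma\sum_{i\in S}x_i=O(\gamma nL^2\eta)=O(nL\eta^q).$$
If a pair $a,b$ has $x_a\le x_b$, then
$$-\frac{\partial\mathcal E}{\partial x_a}=\gamma g_a\ge\gamma(g_a-g_b)\ge2\psi(x_b-x_a).$$
A push that raises the minimum of a pair by $\Delta$ therefore lowers $\mathcal E$ by at least $2\Delta^q/q$. No push raises $\mathcal E$.

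Suppose $N$ pushes have raised a pair minimum. Their increments satisfy $\sum\Delta^q=O(nL\eta^q)$ and, by (11), $\sum\Delta=\Omega(nL^2\eta)$. Hölder's inequality gives
$$N\ge\Bigl(\frac{(\sum\Delta)^q}{\sum\Delta^q}\Bigr)^{\nu}=\Omega\bigl(nL\cdot L^{q\nu}\bigr)=\Omega\bigl(\operatorname{vol}(T)\,\phi^{-\nu}\bigr).\qquad∎$$

With $\alpha=1/11$ and $\kappa=1/44$, Theorem 12 shows that the $q$-norm work bound in Lemma 11 is tight. It also separates the two losses on the same graphs. At $q=1.1$, the same conductance guarantee costs order $\phi^{-10}$ per unit volume with the $q$-norm, and $O(\phi^{-20/11})$ with the $q$-Huber loss.

## 6 Related work and discussion

The objective, the procedure, the $q$-Huber loss, the nonnegativity of the residual, and the step estimate (6) come from Liu and Gleich [1]. At $q=2$, our rate is the classical one of Andersen, Chung, and Lang [2]. Decreasing residual thresholds have been used for PageRank before, for example to trace solution paths [8]. Fountoulakis, Wang, and Yang [3] study a closely related flow objective and give upper bounds for a randomized coordinate method.

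The closest lower bounds we know are those of Amir, Nazarov, and Peres [4]. They study single-node minimization of the $q$-energy without seeds and find the sharp exponent $\max\{2q/(q-1),3\}$ for the consensus time in terms of the number of nodes. The use of cliques to slow such updates already appears there. Strong locality asks for bounds with no dependence on the number of nodes. The dependence on $\kappa$, the transition at $3/2$, and the gap between the best and worst orders belong to that setting.

Our lower bounds concern push and its monotone relatives. They do not apply to methods that solve for many coordinates jointly, such as iterative refinement for $p$-norm regression [9], or to methods with momentum. For $q=2$, recent work studies both acceleration [10] and faster replacements for the push primitive [11]. For $q<2$, Theorem 10 shows that a solver must leave the class of Definition 1 to improve on $\gamma^{-1/(q-1)}$.

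Two questions remain about push itself. We do not know whether the logarithm for the worst order is necessary when $q>2$. We also have not determined where the first-in, first-out order falls between the two extremes when $q<2$.
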